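# A Short Proof of the Near-Optimality Theorem for Codes with a Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruno and Vaccaro studied prefix-free codes in which one special symbol, the space, is allowed only in the last position of a codeword. For a finite source with sorted positive probabilities, they built in linear time such a code whose average length is within one of the optimum. We give a short proof of this theorem, including both of its refined estimates in terms of one-to-one codes. The main step is to shorten the words of an arbitrary code as far as they remain distinct, and then to count their parents. Two applications of Jensen's inequality give sharpened forms of their entropy bounds. The upper bounds require a correction when the source is small compared with the code alphabet.

## 1. Introduction

A reader can split a text into words because a blank marks where each word stops. Source coding usually obtains the same effect from the prefix condition. Jaynes [2] examined the first device and showed that reserving a symbol as a terminator costs little channel capacity when codewords may be long. At the other extreme are *one-to-one codes*, which ask only that codewords be distinct. In the binary case, with the empty word allowed, Wyner [3] showed that their optimal average length is at most the entropy. Alon and Orlitsky [4] bounded how far below the entropy it can lie, and Blundo and De Prisco [5] refined both estimates.

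Bruno and Vaccaro [1] connected these subjects. They considered prefix-free codes on $k$ ordinary letters and a space, which may end a codeword but may not occur elsewhere. Suppose that the source has $n$ symbols of positive probability, and put $m=\lceil n/k\rceil-1$. Their main result compares the best such code with the best one-to-one code on the ordinary letters. The difference in average length is at least the sum of the $m$ smallest probabilities. A code built in linear time from the sorted probabilities makes it at most the sum of the $m$ largest. In particular, that code is within one of optimal.

A gap of at most one, taken alone, is easy to obtain by appending a space to every word of an optimal one-to-one code. The substance of the theorem lies in the two finer estimates, and we prove both. The lower estimate in [1] passes through a normal form for optimal codes and an exact count of the spaces in that form. Our argument needs neither: it applies to every code and consists of one extremal choice and the pigeonhole principle. For the upper estimate we keep the codewords of [1] and verify them with a single inequality between indices.

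Section 2 contains the whole proof of the main theorem. Sections 3 and 4 derive the lower and upper entropy bounds, from one lemma each, and compare them with those of [1]. No result of [1] is assumed.

## 2. One-to-One Codes and Codes with a Space

Throughout, $n,k\ge2$, and the source $S=\{s_1,\dots,s_n\}$ has probabilities $p_1\ge\dots\ge p_n>0$. Let $A=\{0,\dots,k-1\}$, and let $A^+$ be the set of non-empty words over $A$. A *one-to-one code* is an injection $D:S\to A^+$. A *code with a space* is a map
$$C:S\to A^+\cup A^+\sqcup$$
such that $C(s)$ is not a prefix of $C(s')$ when $s\ne s'$. The average length of a code is $L(C)=\sum_i p_i|C(s_i)|$. We write $L_+$ for its minimum over one-to-one codes and $L^*$ for its minimum over codes with a space.

The *parent* of a non-empty word is obtained by deleting its last letter. We use the standard numbering of the complete $k$-ary tree (cf. [6]):
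$$w_0=\epsilon,\qquad w_{ki+a+1}=w_i\,a\quad(i\ge0,\ a\in A),$$
where $\epsilon$ is the empty word. This lists all words over $A$ by non-decreasing length. With $\ell_i=|w_i|$ and $t_j=(k^j-1)/(k-1)$, we have
$$\ell_i=j\iff t_j\le i<t_{j+1}. \tag{1}$$
An optimal one-to-one code gives the shortest words to the likeliest symbols, so $L_+=\sum_i p_i\ell_i$. Put
$$m=\lceil n/k\rceil-1,\qquad h=\ell_n.$$
The parent of $w_n$ is $w_m$, which therefore has length $h-1$.

For example, let $k=2$ and $n=7$, so that $m=h=3$. Among $0,1,00,01,10,11,000$, only the first three words are prefixes of others. We give each of them a space and reverse the order of the two-letter words, so that the space on $00$ goes to a less likely symbol:
$$0\sqcup,\quad 1\sqcup,\quad 11,\quad 10,\quad 01,\quad 00\sqcup,\quad 000.$$
The general construction is the same.

**Lemma 1.** *One can construct in $O(n)$ time a code with a space $C_0$ such that*
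$$L(C_0)=L_++\sum_{i\in I}p_i\le L_++\sum_{i=1}^m p_i, \tag{2}$$
*where $I=\{\,1\le i<t_h:\ i<t_{h-1}\ \text{ or }\ i\ge t_{h-1}+t_h-1-m\,\}$.*

**Proof.** Consider the list
$$w_1\sqcup,\ \dots,\ w_m\sqcup,\ w_{m+1},\ \dots,\ w_n.$$
An entry ending in a space is not a prefix of another entry. Neither is $w_i$ for $i>m$, since every proper extension of $w_i$ over $A$ has index at least $ki+1>n$. So the list is prefix-free.

If $h\ge2$, reverse the block of positions $t_{h-1},\dots,t_h-1$, which contains position $m$. Then assign the $i$-th entry to $s_i$. The reversal sends $i$ to $t_{h-1}+t_h-1-i$ and only permutes entries with equally many ordinary letters. Hence $s_i$ receives $\ell_i$ ordinary letters, followed by a space exactly when $i\in I$. (If $h=1$, then $m=0$ and $I$ is empty.) Since $|I|=m$, this gives (2).

Each codeword is recorded as the index of a tree node and one bit for the space, at the cost of $O(1)$ arithmetic operations. ∎

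This is the estimate of [1, Lemma 1], where $h$ also denotes the height of the tree. The closed form for $h$ printed there is sometimes too small: it gives $2$ in our example. By (1), the height is $\lfloor\log_k((k-1)n+1)\rfloor$.

We now pass in the opposite direction, from a code with a space to a one-to-one code.

**Lemma 2.** *Every code with a space $C$ satisfies*
$$L(C)\ge L_++\sum_{i=1}^m p_{n-i+1}. \tag{3}$$

**Proof.** Call a one-to-one code $D$ a *truncation* of $C$ if $D(s)$ is a prefix of $C(s)$ for every $s$. As in [1], erasing the spaces gives one, because $w$ and $w\sqcup$ cannot both be codewords. Choose a truncation $D$ for which $\sum_s|D(s)|$ is least.

Every non-empty parent of a word of $D$ is itself a word of $D$, since otherwise we could replace that word by its parent. At most $k$ words over $A$ share a parent. So the $n$ words of $D$ have at least $\lceil n/k\rceil$ distinct parents, and at least $m$ of these are non-empty.

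Each such parent $D(s)$ is a proper prefix of a codeword of $C$, so it is not a codeword of $C$. Thus $|D(s)|<|C(s)|$ for at least $m$ symbols $s$, and
$$L(C)\ge L(D)+\sum_{i=1}^m p_{n-i+1}\ge L_++\sum_{i=1}^m p_{n-i+1}.\qquad ∎$$

The two lemmas give the main theorem.

**Theorem 1 (Bruno and Vaccaro).** *For $p_1\ge\dots\ge p_n>0$, the code $C_0$, constructed in $O(n)$ time, satisfies*
$$L_++\sum_{i=1}^m p_{n-i+1}\ \le\ L^*\ \le\ L(C_0)\ =\ L_++\sum_{i\in I}p_i\ \le\ L_++\sum_{i=1}^m p_i.$$
*In particular,*
$$L(C_0)-L^*\le\sum_{i=1}^m p_i-\sum_{i=1}^m p_{n-i+1}<1.$$

**Proof.** Combine (2) and (3). The last inequality is strict because $m<n$ and $p_n>0$. ∎

It remains to express these estimates through the entropy. From now on, logarithms have base $k$, and $H=-\sum_i p_i\log p_i$. Both directions involve the quantity
$$U=H-p_1\log\frac1{p_1}+(1-p_1)\log\big((k-1)(1-p_1+p_2)\big).$$
The bounds of [1] use instead
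$$\begin{aligned}
U_0&=H+\log(k-1),\\
U_1&=H-p_1\log\tfrac1{p_1}+(1-p_1)\log(k-1),\\
U_2&=H-\mathcal H(p_1)+(1-p_1)\log\big(2(k-1)\big),
\end{aligned}$$
where $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$. Since $p_2\le p_1$ and $p_2\le1-p_1$,
$$U\le U_1\le U_0\qquad\text{and}\qquad U\le U_2. \tag{4}$$

## 3. Entropic Lower Bounds

If the empty word is allowed, an optimal one-to-one code sends $s_i$ to $w_{i-1}$. Its average length is $L_\epsilon=\sum_i p_i\ell_{i-1}\ge1-p_1>0$. By (1), the difference $\ell_i-\ell_{i-1}$ is $1$ when $i$ is some $t_j$, and $0$ otherwise. Therefore
$$L_+=L_\epsilon+\sum_{j=1}^h p_{t_j}. \tag{5}$$

For $u>0$, define
$$g(u)=u\log\Big(1+\frac1u\Big)+\log(1+u),\qquad
\delta(u)=-\log\Big(1-(kn)^{-\log(1+1/u)}\Big).$$
The function $\delta$ is positive and increasing.

The proof in [1], following [4], groups the codewords by length and estimates the entropy of the length. We apply Jensen's inequality directly to a discounted Kraft sum. This is a known device for one-to-one codes; see Merhav [8, Section 4.1] and the earlier bound of Rissanen [7].

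**Lemma 3.** *For every $u\ge L_\epsilon$, we have $L_\epsilon\ge H-g(u)+\delta(u)$.*

**Proof.** Put $\theta=u/(1+u)$, $q_i=(1-\theta)(\theta/k)^{\ell_{i-1}}$ and $Z=\sum_{i=1}^n q_i$. Then
$$\begin{aligned}
\log Z&\ge\sum_i p_i\log\frac{q_i}{p_i}&&\text{(Jensen's inequality)}\\
&=H-L_\epsilon-L_\epsilon\log\Big(1+\frac1u\Big)-\log(1+u)\\
&\ge H-L_\epsilon-g(u)&&\text{(as }L_\epsilon\le u\text{)}.
\end{aligned}$$

To bound $Z$, write $n=t_j+xk^j$ with an integer $j\ge1$ and $0<x\le1$. The list $w_0,\dots,w_{n-1}$ consists of all words of length less than $j$ and $xk^j$ words of length $j$. Hence
$$Z=1-\theta^j+x(1-\theta)\theta^j=1-\theta^j(1-x+x\theta).$$
By convexity, $y^x\le1-x+xy$ for every $y>0$. Taking $y=\theta$ gives $Z\le1-\theta^{j+x}$. Taking $y=k$ and using $t_j\ge k^{j-1}$ gives $k^{j+x}\le k^j(1+xk)\le kn$. Thus
$$Z\le1-\theta^{\log(kn)}=k^{-\delta(u)}.\qquad ∎$$

**Theorem 2.** *For every $u\ge U$,*
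$$L^*\ge H-g(u)+\delta(1-p_1)+\sum_{i=1}^m p_{n-i+1}+\sum_{j=1}^h p_{t_j}.$$

**Proof.** Lemma 4 below, whose proof is independent of this section, gives $L_+\le U+p_1$. Since $t_1=1$, formula (5) yields $u\ge U\ge L_\epsilon\ge1-p_1$. So Lemma 3 applies, and $\delta(u)\ge\delta(1-p_1)$. Now combine it with (3) and (5). ∎

**Remark 1.** In [1], the sum in (5) stops at $J=\lfloor\log\lceil(n-1)/k\rceil\rfloor$ instead of $h$, and the four theorems there inherit this limit. We have $J\le h$, because $t_J<k^J\le n$. Theorem 2 therefore implies both lower bounds of [1] as printed.

- For [1, Theorem 1], take $u=U_0$ and discard the positive term $\delta(1-p_1)$. This gives the strict inequality stated there.
- For the two cases of [1, Theorem 2], take $u=U_1$ and $u=U_2+(1-p_1)(1-\log2)$.

All three choices are allowed by (4).

## 4. Entropic Upper Bounds

Wyner's argument [3], and its refinements in [5] and [1], bound each product $ip_i$ separately. We bound a weighted average instead, which removes the case distinction on $p_1$.

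**Lemma 4.** *We have $L_+\le U+p_1$.*

**Proof.** For $i\ge2$,
$$k^{\ell_i}\le2(k-1)(i-1). \tag{6}$$
For $i=2$ this reads $k\le2(k-1)$. For $i\ge3$ it follows from (1), which gives $k^{\ell_i}\le(k-1)i+1\le(k-1)(i+1)$.

Let $\sigma=1-p_1$. In the following sums, $i$ runs from $2$ to $n$. As the probabilities are ordered,
$$\sigma^2=\sum_i p_i\Big(p_i+2\sum_{1<j<i}p_j\Big)\ge\sum_i(2i-3)p_i^2,
\qquad \sigma p_2\ge\sum_i p_i^2.$$
Adding these gives $\sum_i2(i-1)p_i^2\le\sigma(\sigma+p_2)$. Since $\ell_1=1$, inequality (6) and Jensen's inequality with weights $p_i/\sigma$ yield
$$\begin{aligned}
L_+-p_1&\le\sum_i p_i\log\frac{k-1}{p_i}+\sum_i p_i\log\big(2(i-1)p_i\big)\\
&\le\sum_i p_i\log\frac{k-1}{p_i}+\sigma\log(\sigma+p_2)=U.\qquad ∎
\end{aligned}$$

**Theorem 3.** *We have*
$$L^*\le L(C_0)\le U+p_1+\sum_{i\in I}p_i\le U+p_1+\sum_{i=1}^m p_i.$$

**Proof.** Substitute Lemma 4 into Theorem 1. ∎

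**Remark 2.** Theorems 3 and 4 of [1] have $U_0$, $U_1$ or $U_2$ in place of $U$, and $\sum_{j=1}^J p_{t_j}$ in place of $p_1$. This sum is non-empty exactly when $n>k^2-k+1$, and its first term is $p_1$. In that range, those theorems follow from Theorem 3 and (4).

For smaller $n$, the printed bounds can fail. If $n=k=2$ and the probabilities are $0.9$ and $0.1$, then $m=J=0$ and $L^*=1$, whereas $U_0<0.47$ and $U_2=0.1$. With $J$ replaced by the correct limit $h$ from (5), both theorems follow from Theorem 3 for every $n\ge2$.

## 5. Concluding Remarks

The number $m=\lceil n/k\rceil-1$ appears on both sides of Theorem 1 for the same reason. A $k$-ary tree with $n$ nodes below the root has at least $m$ internal nodes below the root, and the tree on $w_0,\dots,w_n$ has exactly $m$. The construction spends one space at each of these nodes, while truncation saves at least one symbol at each. The argument does not produce an exactly optimal code, whose efficient construction was posed as a problem in [1].
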